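# Recovering the Hidden Part of a Dense Network under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology inference under partial observability usually aims at the subgraph of the observed nodes. We ask how many nodes must be observed to recover the entire network, including the edges between two hidden nodes. The model is the one studied by Chen, Wang and Shen: a Gaussian vector autoregression with the Laplacian combination rule, here on an Erdős–Rényi graph with $N$ nodes and fixed edge probability. We prove that, with polynomially many samples, the critical fraction of observed nodes has order $1/\sqrt{\log N}$. If the fraction is at least $C/\sqrt{\log N}$, then $O(N^6\log N)$ samples determine the whole graph, up to the names of the hidden nodes, with probability tending to one. If it is $o(1/\sqrt{\log N})$, then every estimator that uses polynomially many samples fails. The result is information-theoretic: the decoder is an exhaustive search.

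## 1 Introduction

Signals recorded on a network carry information about its edges, but often only some of the nodes can be recorded. Matta, Santos and Sayed [2] showed that the subgraph of the observed set $S$ can still be learned in large Erdős–Rényi (ER) networks. Chen, Wang and Shen [1] found that, for a symmetric combination matrix $A$, the lag-one covariance minus the lag-three covariance gives an unbiased estimator of the block $A_S$. Vu, Lokhov and Vuffray [3] proved finite-sample bounds for such lag differences and used them to estimate every block $[A^k]_S$.

The blocks with $k\ge2$ depend on the hidden nodes. However, [3] points out that a general symmetric matrix can be recovered at best up to a rotation of the hidden coordinates. For graph matrices, Coutino et al. [4] describe an ambiguity among cospectral graphs. Hidden parts have been recovered under strong structural assumptions, such as a tree of latent processes [5] or a few hidden leaders [6]. In a different measurement model, Anandkumar, Hassidim and Kelner [7] reconstruct sparse random graphs from few participants, using their local tree structure. Xiang [8] proved that almost all graphs are determined by their generalized spectrum, which is exact information about the whole graph. None of these results recovers a dense hidden graph from a noisy partial record.

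Our starting point is that, under the Laplacian rule of [1], the lag differences estimate integer matrices after a change of variables. Rounding can therefore remove the noise completely, and a single pair of observed nodes supplies order $\log N$ bits. We show that these bits can be used at the optimal rate, up to a constant. The contributions are as follows.

- Three lag differences on $CN/\sqrt{\log N}$ nodes determine the entire ER graph. To our knowledge, recovery from polynomially many samples was not known even for a small constant observed fraction.
- With $o(N/\sqrt{\log N})$ observed nodes, polynomially many samples do not suffice, whatever statistics are used.
- The proof gives two uniqueness results for a random binary matrix $M$ with far fewer rows than columns. The matrix $MM^T$ determines $M$ up to column order. Given $M$, the matrix $MLM^T$ determines an independent random Laplacian $L$.

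The logarithmic gain is the one familiar from coin weighing [9] and from graph reconstruction by additive queries [10]. There the queries are known and can be chosen separately. Here they are unknown, and all of them are formed from pairs of rows of one matrix. Sketches of this product form were studied for sparse matrices in [11]. Recovery of a binary matrix from Gram matrices was studied in [12] and, in a sparse regime, in [13].

**Notations:** We write $m=|S|$, $\xi=m/N$ and $h=N-m$. The hidden set is $S'$, and $Z_S$ is the principal submatrix of $Z$ on $S$. The Laplacian of a graph $G$ is $L(G)$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as the size grows.

## 2 Problem Formulation

Fix $p\in(0,1)$. Let $G$ be an ER graph on $N$ nodes with edge probability $p$, and put $L=L(G)$. The signals follow

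$$\mathbf y_0=\mu\mathbf x_0,\qquad \mathbf y_{t+1}=A\mathbf y_t+\mu\mathbf x_{t+1},\tag{1}$$

where the $\mathbf x_t$ are independent standard Gaussian vectors, independent of $G$.

**Assumption 1.** The matrix $A$ follows the Laplacian rule,

$$A=(1-\mu)I-\gamma L,\qquad \gamma=(1-\mu)\lambda/d_{\max},$$

where $d_{\max}$ is one plus the largest degree of $G$. The constants $\mu\in(0,1)$ and $\lambda\in(0,1]$ and the size $N$ are known. The value $d_{\max}$ is unknown.

Since $A/(1-\mu)$ is symmetric and stochastic, $\|A\|=1-\mu$.

The set $S$ is chosen independently of $G$, and only the signals $[\mathbf y_t]_S$ are recorded. Their law does not change when the hidden nodes are renamed. We therefore say that an estimator *recovers the entire network* if its output equals $G$ after a permutation of $S'$.

## 3 Main Results

We first turn the samples into exact integer data. We then determine when these data identify the graph, and finally state the method.

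### 3.1 Exact Estimation of the Matrices $[L^k]_S$

Put $W_k=[L^k]_S$. For $k=1,2,3$, define

$$\widehat A^{(k)}=\frac1{\mu^2n}\sum_{t=1}^n\Big([\mathbf y_{t+k}]_S[\mathbf y_t]_S^T-[\mathbf y_{t+k+1}]_S[\mathbf y_{t-1}]_S^T\Big).\tag{2}$$

The case $k=1$ is the estimator of [1]. Up to boundary terms, the other cases are those of [3].

**Proposition 1.** *The estimator $\widehat A^{(k)}$ is unbiased for $[A^k]_S$. If $m\to\infty$ and $n\ge C_{\mu,\lambda}N^6\log N$, then w.h.p. the estimators (2) yield $W_1,W_2,W_3$ exactly.*

*Proof.* Let $R_0(t)=\mathbb E[\mathbf y_t\mathbf y_t^T]=\mu^2\sum_{j=0}^tA^{2j}$. Each summand of (2) has mean $[A^kR_0(t)-A^{k+2}R_0(t-1)]_S=\mu^2[A^k]_S$.

The map from the stacked inputs to the stacked outputs has norm at most $\mu\sum_j\|A\|^j=1$. Thus each entry of $\mu^2n\widehat A^{(k)}$ is a difference of two inner products of jointly Gaussian vectors in $\mathbb R^n$, each vector having covariance at most $I$. By polarization, it is a signed sum of four squared norms of such vectors. Each squared norm deviates from its mean by more than $2\sqrt{nu}+2u$ with probability at most $2e^{-u}$ [14].

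Take $u=3\log N$ and put $\gamma_0=(1-\mu)\lambda/N\le\gamma$. For a large enough $C_{\mu,\lambda}$, w.h.p. every entry of the three estimators has error at most $\gamma_0^3/20$.

W.h.p. $S$ contains an edge, so the largest off-diagonal entry of $A_S$ is $\gamma$. The possible values of $\gamma$ are at least $\gamma_0/N$ apart, so $\gamma$ is found exactly. Now substitute the estimators into

$$W_k=\gamma^{-k}\sum_{j=0}^k\binom kj(1-\mu)^{k-j}(-1)^j[A^j]_S.\tag{3}$$

The error in each entry is at most $7/20$, and rounding removes it. ∎

### 3.2 Identification of the Hidden Part

Let $M\in\{0,1\}^{m\times h}$ be the adjacency block between $S$ and $S'$. Block multiplication gives

$$\begin{aligned}W_2&=W_1^2+MM^T,\\ W_3&=W_1^3+W_1MM^T+MM^TW_1+M\big(\operatorname{diag}(M^T\mathbf 1)+L(G_{S'})\big)M^T,\end{aligned}\tag{4}$$

where $G_{S'}$ is the subgraph induced on the hidden nodes. For $m\ll h$, these equations are heavily underdetermined over the reals. The next two propositions show that their binary solution is unique. In both, $M$ is an $m\times h$ matrix of independent Bernoulli($p$) entries and $h\to\infty$.

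**Proposition 2.** *Let $h/\sqrt{\log h}\le m\le h$. W.h.p. the columns of $M$ are distinct, and every $M'\in\{0,1\}^{m\times h}$ with $M'M'^T=MM^T$ is a column permutation of $M$.*

**Proposition 3.** *There is $C_p\ge1$ with the following property. Let $C_ph/\sqrt{\log h}\le m\le h$, and let $G_0$ be an ER graph on $h$ nodes with edge probability $p$, independent of $M$. W.h.p. no other graph $G_0'$ on these nodes satisfies $ML(G_0')M^T=ML(G_0)M^T$.*

Both are proved in the supplementary material.

**Theorem 1.** *If $\xi\ge C_p/\sqrt{\log N}$, then w.h.p. every graph on the $N$ nodes with the same $W_1,W_2,W_3$ as $G$ is obtained from $G$ by permuting the hidden nodes. Hence, under Assumption 1, the entire network can be recovered w.h.p. from $O(N^6\log N)$ samples.*

*Proof.* Let $G'$ be such a graph, and suppose first that $m\le N/2$. By (4) and Proposition 2, a permutation of its hidden nodes makes its observed–hidden block equal to $M$. The second line of (4) then gives $ML(G'_{S'})M^T=ML(G_{S'})M^T$. By Proposition 3, $G'=G$.

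If $m>N/2$, apply this argument to a fixed subset $S_0\subset S$ of size $\lfloor N/2\rfloor$. It gives an isomorphism from $G'$ to $G$ that fixes each node of $S_0$. The other nodes have distinct neighborhoods in $S_0$, and $W_1$ records these neighborhoods for the nodes of $S$. Thus the isomorphism fixes each node of $S$.

The sample bound follows from Proposition 1. ∎

**Theorem 2.** *There is $c_p>0$ with the following property. Under Assumption 1, if*

$$\xi\log(nN)\le c_p\sqrt{\log N},$$

*then every estimator based on $[\mathbf y_0]_S,\dots,[\mathbf y_n]_S$ outputs a graph isomorphic to $G$ with probability tending to zero. In particular, recovery from $n\le N^a$ samples is impossible when $\xi\le c_p/((a+1)\sqrt{\log N})$.*

The proof is in the supplementary material. Table 1 compares the guarantees.

**Table 1: What is recovered from the observed signals**

| Method | Edges inside $S$ | Edges from $S$ to $S'$ | Edges inside $S'$ |
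|---|---|---|---|
| Granger, one-lag, residual [2] | yes | no | no |
| Lag one minus lag three [1] | yes | no | no |
| Higher lag differences [3] | yes | at best up to rotation | at best up to rotation |
| Theorem 1 | yes | up to renaming | up to renaming |

**Remark 1.** Theorem 1 cannot hold for every graph. If all hidden nodes have the same observed neighbors, then $M=a\mathbf 1^T$ for some vector $a$, and no $W_k$ depends on the edges inside $S'$.

### 3.3 Proposed Method

**Algorithm 1: Recovery of the entire network**

*Input:* $[\mathbf y_0]_S,\dots,[\mathbf y_{n+4}]_S$ and $N,\mu,\lambda$.

1. Compute $\widehat A^{(1)},\widehat A^{(2)},\widehat A^{(3)}$ from (2).
2. Among the numbers $(1-\mu)\lambda/d$ with $d=1,\dots,N$, take as $\gamma$ the one nearest to the largest off-diagonal entry of $\widehat A^{(1)}$.
3. Evaluate (3) for $k=1,2,3$ and round to integers.
4. Output any graph on $N$ nodes that has these three matrices.

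Steps 1–3 take polynomial time. Step 4 is an exhaustive search. The guarantee is asymptotic, and we report no numerical experiments.

## 4 Conclusion

In a dense ER network with the Laplacian rule, a vanishing fraction of the nodes reveals every edge. With polynomially many samples, the necessary and sufficient fraction has order $1/\sqrt{\log N}$, and three lag differences attain it. We do not claim that the sample exponent $6$ is optimal. Its best value, and the existence of a polynomial-time decoder, are left open.

## 5 Supplementary Material

**Notations:** Put $\Lambda=\log h$ and $\theta=\max(p,1-p)$. Throughout, $h$ is large, and constants may depend on $p$. Hamming distance is $d(\cdot,\cdot)$, Shannon entropy is $H$, and $\|U\|_1$ is the sum of the absolute values of the entries of $U$. For a set $K$ of columns, $\bar K$ is its complement and $X_K$ is the corresponding submatrix. Row and column spaces are written $\operatorname{Row}$ and $\operatorname{Col}$.

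We use three standard facts. The first two concern a vector of independent entries, each taking two fixed values with probabilities $p$ and $1-p$.

- **(F1)** It lies in a given affine subspace of codimension $\rho$ with probability at most $\theta^\rho$. Indeed, on that subspace some $\rho$ coordinates are determined by the others [15].
- **(F2)** A linear form with $t$ nonzero coefficients takes any given value on it with probability at most $C/\sqrt t$. This is the Littlewood–Offord inequality in the Kolmogorov–Rogozin form.
- **(F3)** A matrix of rank $\rho$ is determined by $\rho$ rows and $\rho$ columns that meet in an invertible submatrix.

### 5.1 Three Bounds for Random Matrices

**Lemma 1.** *Let $X$ have $r$ rows, where $h^{2/3}\le r\le h$, and at most $h$ columns. Let its entries be independent and two-valued as above. Fix a subspace $\mathcal U\subset\mathbb R^r$ of dimension at most $r/2$.*

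*(a) For a fixed subspace $\mathcal W$ of dimension $\rho$, $\ \mathbb P(X\mathcal W\subset\mathcal U)\le\theta^{\rho r/2}$.*

*(b) Let $\mathcal Z$ be a fixed set of at most $h^{r/20}$ nonzero integer vectors with entries in $[-h,h]$. Then $\mathbb P(Xz\in\mathcal U\text{ for some }z\in\mathcal Z)\le e^{-cr}$.*

*(c) Let $r\ge h\Lambda^{-2/3}$. With probability at least $1-e^{-cr}$, every set of at most $h/\Lambda^2$ columns is linearly independent. If the entries are $\pm1$, then in addition its span contains no sign vector other than these columns and their negatives.*

*Proof.* A vector of $\mathcal U$ is determined by $\dim\mathcal U$ suitable coordinates. Condition on the corresponding rows of $X$. The event $Xz\in\mathcal U$ then prescribes the inner product of $z$ with each of at least $r/2$ other rows. Now (a) follows from (F1).

In (b), there are $e^{O(\sqrt h\Lambda)}=e^{o(r)}$ vectors with support at most $\sqrt h$, and each contributes at most $\theta^{r/2}$. By (F2), each other vector contributes at most $(Ch^{-1/4})^{r/2}\le h^{-r/10}$.

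In (c), there are $e^{o(r)}$ sets $K$. By (F1), the columns in $K$ are dependent with probability at most $|K|\theta^{r-|K|}$. Suppose they are independent and $X_Kt$ is a sign vector. Choose $|K|$ rows that form an invertible submatrix, and the signs of $X_Kt$ on them. There are $e^{o(r)}$ choices, and after conditioning on these rows each choice determines $t$.

If $t$ has at least two nonzero entries, varying two of the corresponding signs in another row produces at least three values of its inner product with $t$. That inner product is therefore $\pm1$ with probability at most $1-(1-\theta)^2$. Multiplying over the other rows and taking a union bound proves (c). ∎

### 5.2 Stability of Additive Maps on the Cube

Let $\pi$ be the product law on $\{\pm1\}^h$ in which each coordinate equals $1$ with probability $p$. Write $f^{=k}$ for the degree-$k$ part of the orthogonal expansion of $f$ under $\pi$.

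We use the Friedgut–Kalai–Naor (FKN) theorem [16] in its biased form [17, 18]. For every $f:\{\pm1\}^h\to\{\pm1\}$, there is a $\pm1$-valued function $g$ of at most one coordinate such that $\pi(f\ne g)\le C\sum_{k\ge2}\|f^{=k}\|_2^2$. Here $C$ depends only on $p$.

**Lemma 2.** *There are $\delta_0,C>0$ with the following property. Let $h^{-1/2}\le\delta\le\delta_0$. Let $\mathcal R$ be a set of pairs $(x,x')$ of vectors in $\{\pm1\}^h$ such that*

*(i) $\langle x,\mathbf 1\rangle=\langle x',\mathbf 1\rangle$ for every pair;*

*(ii) for any four pairs, $x_1'+x_2'=x_3'+x_4'$ implies $x_1+x_2=x_3+x_4$.*

*Then there is a signed permutation matrix $\Pi$ such that*

$$\pi\Big\{x:\ d(x,\Pi x')>C\sqrt\delta\log^2(1/\delta)\,h\ \text{ for some }(x,x')\in\mathcal R\Big\}<e^{-\delta h}.$$

*Proof.* By (ii), $x$ is a function $\psi(x')$ of $x'$. By (i), $x$ and $x'$ have the same $\pi$-mass. Call a subset $\mathcal B$ of the domain *large* if $\psi$ is injective on it and $\pi(\mathcal B)\ge e^{-\delta h}$.

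If the conclusion fails for some $\Pi$, choosing one offending $x'$ for each offending $x$ gives a large set. We may thus assume that a large set exists.

For a large $\mathcal B$, let $u^*$ be a nearest point of $\mathcal B$ to $u$, and put $\Phi_{\mathcal B}(u)=\psi(u^*)$. The bounded differences inequality, applied to $d(u,\mathcal B)$ under $\pi$, gives

$$\mathbb E\,d(u,u^*)\le\sqrt\delta\,h,\qquad \pi\big(d(u,u^*)>2\sqrt\delta\,h\big)\le e^{-2\delta h}.\tag{S1}$$

*Step 1: distances hardly shrink.* Put $\tau=1-\theta$. Let $(u,v)$ have independent coordinate pairs, both marginals $\pi$, and correlation $-\tau$ in each coordinate. All four sign patterns have positive probability, and the two mixed patterns are equally likely. Thus, given $u+v$, the pair is uniform on a fiber of size $2^{d(u,v)}$.

Let $\mathcal B,\mathcal B'$ be large, and put $\eta=C'\sqrt\delta\log(1/\delta)$. Call $(x',y')\in\mathcal B\times\mathcal B'$ *shrinking* if

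$$d(\psi(x'),\psi(y'))<d(x',y')-\eta h.$$

By (ii), the pairs of $\mathcal B\times\mathcal B'$ in one fiber are mapped injectively into a single fiber. If one of them is shrinking, they fill at most a fraction $2^{-\eta h}$ of their fiber. The set of shrinking pairs therefore has probability at most $2^{-\eta h}$.

Allowing $4\sqrt\delta h$ sign changes multiplies the probability of a set by at most $e^{O(\sqrt\delta\log(1/\delta)h)}$. For large $C'$, the enlarged set has probability at most $2^{-\eta h/2}$. Together with (S1), this yields

$$\mathbb E\,d\big(\Phi_{\mathcal B}(u),\Phi_{\mathcal B'}(v)\big)\ge\mathbb E\,d(u,v)-O(\eta h).\tag{S2}$$

*Step 2: the maps are nearly linear and nearly equal.* Put $b=2p-1$, $F=\Phi_{\mathcal B}-b\mathbf 1$ and $F'=\Phi_{\mathcal B'}-b\mathbf 1$. Norms and inner products of these vector-valued functions are taken in $L^2(\pi)$.

By (i) and (S1), $\mathbb E\langle\Phi_{\mathcal B}(u),\mathbf 1\rangle=bh+O(\eta h)$, and likewise for $\mathcal B'$. Hence $\|F\|^2$ and $\|F'\|^2$ both equal $(1-b^2)h+O(\eta h)$, and (S2) becomes

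$$\sum_{k\ge0}(-\tau)^k\langle F^{=k},F'^{=k}\rangle\le-\tau(1-b^2)h+O(\eta h).\tag{S3}$$

Taking $\mathcal B'=\mathcal B$ gives $\sum_k(\tau+(-\tau)^k)\|F^{=k}\|^2=O(\eta h)$. The coefficient vanishes for $k=1$ and is at least $\tau-\tau^3$ otherwise. Thus $\|F-F^{=1}\|^2=O(\eta h)$, and the same holds for $F'$. Returning to (S3) with two sets gives $\|F-F'\|^2=O(\eta h)$, that is,

$$\mathbb E\,d\big(\Phi_{\mathcal B}(u),\Phi_{\mathcal B'}(u)\big)=O(\eta h).\tag{S4}$$

*Step 3: a signed permutation.* Fix a large $\mathcal B$ and apply the FKN theorem to each coordinate of $\Phi_{\mathcal B}$. We obtain a map $\Gamma$, each output of which is a constant or a signed input coordinate, with $\mathbb E\,d(\Phi_{\mathcal B}(u),\Gamma(u))=O(\eta h)$.

Suppose $\Gamma$ reads $(1-t)h$ distinct coordinates. Since $\psi$ is injective on $\mathcal B$, the vector $u$ is determined by three objects:

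- the vector $\Gamma(u)$;
- the set of coordinates where $\Gamma(u)$ and $\Phi_{\mathcal B}(u)$ differ;
- the set of coordinates where $u$ and $u^*$ differ.

Both sets have expected size $O(\eta h)$, and hence entropy $O(\eta\log(1/\eta)h)$. Also $H(\Gamma(u))=(1-t)H(u)$. It follows that $t=O(\eta\log(1/\eta))$. Changing $th$ outputs turns $\Gamma$ into a signed permutation $\Pi$.

By (S1) and (S4), every large $\mathcal B'$, with its own nearest-point map, satisfies

$$\mathbb E\,d\big(\psi(u^*),\Pi u^*\big)=O\big(\sqrt\delta\log^2(1/\delta)\,h\big).$$

For large $C$, therefore, no large set consists of offending points. This proves the lemma. ∎

### 5.3 Proof of Proposition 2

Distinctness of the columns follows from Lemma 1(c).

Put $X=2M-\mathbf 1\mathbf 1^T$ and denote its rows by $x_i$. The diagonal of $MM^T$ is $M\mathbf 1$, so $MM^T$ determines $XX^T$ and $X\mathbf 1$. Call an $m\times h$ sign matrix $X'$ a *mate* if $X'X'^T=XX^T$ and $X'\mathbf 1=X\mathbf 1$. We must show that every mate is a column permutation of $X$.

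*Step 1: every mate is close to $X$.* Put $\beta=\Lambda^{-1/8}$. Say that a mate has *level $j$* if some signed permutation $\Pi$ satisfies $d(x_i,\Pi x_i')\le\beta^jh$ for all but at most $j\beta m$ rows. Call the rows satisfying this inequality *good*. Every mate has level $0$. For each $j=0,\dots,31$, we show that w.h.p. every mate of level $j$ has level $j+1$.

Put $\epsilon=\beta^j$ and $r=\lceil\epsilon h(\log\Lambda)^2/\Lambda\rceil$. Let $\mathcal Z$ consist of the nonzero integer vectors with entries in $[-4,4]$ and support at most $4\epsilon h$. Then $\log|\mathcal Z|=O(\epsilon h\log\Lambda)=o(r\Lambda)$.

Call a set of $r$ rows *separating* if no vector of $\mathcal Z$ is orthogonal to all of them. A fixed set of at least $m-j\beta m$ rows contains at least $m/(3r)$ disjoint $r$-sets. By Lemma 1(b), none of them is separating with probability at most $e^{-cm/3}$. There are $e^{o(m)}$ such sets of rows. Hence w.h.p. the good rows of every level-$j$ mate contain a separating set $I$.

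Fix $I$ and condition on its rows, assuming that it is separating. Fix also $\Pi$ and vectors $x_i'$, $i\in I$, with $d(x_i,\Pi x_i')\le\epsilon h$. The logarithm of the number of choices of $I$, $\Pi$ and these vectors is

$$O(h\Lambda+r\epsilon h\log\Lambda)=O\big(\epsilon^2h^2(\log\Lambda)^3/\Lambda\big).\tag{S5}$$

Let $\mathcal R$ consist of the pairs of sign vectors with

$$\langle x,\mathbf 1\rangle=\langle x',\mathbf 1\rangle,\qquad d(x,\Pi x')\le\epsilon h,\qquad\langle x_i,x\rangle=\langle x_i',x'\rangle\quad(i\in I).$$

It contains the pair formed by each good row of any mate that agrees with our choices.

The set $\mathcal R$ satisfies condition (ii) of Lemma 2. Indeed, suppose the signed sum of the primed vectors of four pairs vanishes. Then the corresponding signed sum $z$ of the unprimed vectors has support at most $4\epsilon h$ and is orthogonal to the rows in $I$. Thus $z=0$.

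Apply Lemma 2 with $\delta=\epsilon^2\Lambda^{-1/3}$. Its distance bound is $O(\epsilon\Lambda^{-1/6}(\log\Lambda)^2h)\le\beta^{j+1}h$. The rows outside $I$ are independent of its exceptional set. The probability that at least $\beta m/2$ of them fall in that set is at most

$$2^me^{-\delta h\beta m/2}\le2^m\exp\big(-\tfrac12\epsilon^2h^2\Lambda^{-23/24}\big).$$

This is small enough for a union bound over the choices counted in (S5). Since $r\le\beta m/2$, at most $\beta m$ good rows are lost. The induction step follows.

Thus w.h.p. every mate, after a signed column permutation, differs from $X$ in at most $h/\Lambda^4$ entries of each row, apart from at most $32\beta m$ rows.

*Step 2: close matrices with the same Gram matrix.* Fix a set of $r\ge m/2$ rows. In this step, $X$ denotes the submatrix on these rows. Let $X'$ be any sign matrix with $X'X'^T=XX^T$ such that each row of $\Delta=X-X'$ has at most $h/\Lambda^4$ nonzero entries. We show that, with probability at least $1-e^{-cr}$, every such $X'$ is a signed column permutation of $X$.

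There are $e^{o(r^2)}$ possible matrices $\Delta$. Fix one of rank at least $r/4$, choose $\lceil r/4\rceil$ independent rows of it, and condition on the corresponding rows of $X$. The identity $X\Delta^T+\Delta X^T=\Delta\Delta^T$ imposes $\lceil r/4\rceil$ independent affine equations on each other row. By (F1), this has probability at most $\theta^{r^2/8}$. We may therefore assume $\operatorname{rank}\Delta<r/4$.

Let $K$ be the set of columns of $\Delta$ with more than $r/\Lambda^2$ nonzero entries. Then $|K|\le h/\Lambda^2$. Put

$$D=\Delta_{\bar K},\qquad\mathcal U=\operatorname{Col}(X_K)+\operatorname{Col}(D),$$

so that $\dim\mathcal U\le r/2$.

If $v\perp\mathcal U$, then $X_K^Tv=0$ and $X_{\bar K}'^Tv=X_{\bar K}^Tv$. Since $\|X'^Tv\|=\|X^Tv\|$, we also have $X_K'^Tv=0$. Consequently,

$$0=(XX^T-X'X'^T)v=DX_{\bar K}^Tv.$$

This says that $X_{\bar K}\operatorname{Row}(D)\subset\mathcal U$.

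For fixed $K$ and fixed $D$ of rank $\rho\ge1$, condition on $X_K$. Lemma 1(a) bounds the probability of this inclusion by $\theta^{\rho r/2}$. There are $e^{o(r)}$ choices for $K$, and for each row or column of $D$. By (F3), there are $e^{o(\rho r)}$ pairs $(K,D)$, uniformly in $\rho$. Summing over $\rho$ shows that $D=0$ except with probability $e^{-cr}$.

Now $X_KX_K^T=X_K'X_K'^T$, so $X_K$ and $X_K'$ have the same column space. By Lemma 1(c), $X_K'$ is a signed column permutation of $X_K$.

*Step 3: the remaining rows and the signs.* There are $e^{o(m)}$ ways to discard at most $32\beta m$ rows. Hence w.h.p. Step 2 holds for every remaining submatrix. By Lemma 1(b), w.h.p. none of these submatrices annihilates a nonzero vector of $\{0,\pm2\}^h$.

By Steps 1 and 2, a signed column permutation $X''$ of any mate agrees with $X$ on the remaining rows. For a discarded row $i$, equality of the Gram matrices makes $x_i-x_i''$ orthogonal to all the remaining rows. Thus $X''=X$.

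Every mate is therefore $X\Pi$ for a signed permutation $\Pi$. Equality of the row sums gives $X(\Pi\mathbf 1-\mathbf 1)=0$. So $\Pi\mathbf 1=\mathbf 1$, and $\Pi$ is an ordinary permutation. ∎

### 5.4 An Entropy Bound for Product Sketches

A direct union bound is not available for Proposition 3, because the $e^{\Theta(h^2)}$ competing graphs outnumber the $2^{mh}$ possible matrices $M$. We use Shannon entropy instead, which allows one random vector to be reused on many columns. This reuse is the idea behind extraction from block sources [19].

**Lemma 3.** *For each $B\ge1$ there is $C_B\ge1$ with the following property. Let*

$$\Lambda^{-4}\le s\le1,\qquad C_Bh\big(s^{1/3}\Lambda^{-1/2}+\Lambda^{-2/3}\big)\le r\le h.$$

*Let $M_0,M_1$ be independent $r\times h$ Bernoulli($p$) matrices, and put $\varphi(U)=M_0UM_1^T$. Let $\mathcal A$ be a fixed nonempty set of integer $h\times h$ matrices with $\|U\|_1\le Bs^2h^2$. With probability at least $1-1/h$,*

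$$\log|\varphi(\mathcal A)|\ge\log|\mathcal A|-s^4h^2.$$

*Proof.* Put $\zeta=r/h$ and $R=\lceil(C_*/s)^5\rceil$, where $C_*$ is a large constant chosen at the end. Put $f=h^2(\log R)/R$. Implied constants may depend on $B$, but not on $C_*$. For $t\in\{1,Bs\}$, define $Q_t$ by

$$\log Q_t=\frac\Lambda{80}\min(1,\zeta/t).$$

Then $e^{c\Lambda^{1/3}}\le Q_t\le h$, whereas $R$ is bounded by a power of $\Lambda$.

Consider the integer vectors with support at most $th$ and entries bounded by $Q_t$. Their number is at most $2^hQ_t^{2th}\le h^{r/20}$. By Lemma 1(b), except with probability $2e^{-cr}$, the matrix $M_1$ annihilates no nonzero vector of this kind for either $t$. Fix such an $M_1$.

*Step 1: one column.* Let $Q$ be one of the $Q_t$, and put $\ell=\lfloor Q/(2R)\rfloor$. Draw a Bernoulli($p$) vector $x$. Resample its entries on a uniformly random $\ell$-set to obtain $\tilde x$, and put $z=x-\tilde x$.

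Let $u$ be a random integer vector in $[-R,R]^h$, independent of $z$, that takes at most $\Omega$ values. We claim that

$$H(u)\le\frac{4\log\Omega}{\log Q}\,H\big(\langle z,u\rangle\mid z\big)+O(f/h).\tag{S6}$$

Suppose $w$ has more than $h/R$ nonzero entries. By Chebyshev's inequality, the random set meets its support in at least $\ell/(2R)$ places, except with probability $4R/\ell$. Then (F2) gives

$$\mathbb P(\langle z,w\rangle=0)\le C\sqrt{R/\ell}\le q:=Q^{-1/3}.$$

Call a value of $u$ *popular* if its Hamming ball of radius $h/R$ has mass greater than $q$ under the law of $u$. Let $u'$ be an independent copy of $u$. Jensen's inequality in $z$ gives

$$H(\langle z,u\rangle\mid z)\ge\mathbb E\big[-\log\mathbb P(\langle z,u'-u\rangle=0\mid u)\big]\ge\mathbb P(u\text{ is not popular})\log\frac1{2q}.$$

A set of popular values at mutual distances greater than $2h/R$ has at most $1/q$ elements. Thus the popular values are covered by $1/q$ balls of radius $2h/R$, and their number is $e^{O(f/h)}$. Hence

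$$H(u)\le O(f/h)+\mathbb P(u\text{ is not popular})\log\Omega.$$

Since $\log(1/(2q))\ge\frac14\log Q$, this proves (S6).

*Step 2: one new row of $M_0$.* Let $U$ be uniform on $\mathcal A$. Call a column *heavy* if it has more than $sh$ nonzero entries, and *light* otherwise. There are at most $Bsh$ heavy columns.

Let $\mathcal F_0$ record which columns are heavy, together with the positions and values of all entries of modulus greater than $R$. There are at most $Bh^2/R$ such entries, and their moduli sum to at most $Bh^2$. Counting positions, signs and moduli gives $H(\mathcal F_0)=O(f)$. Subtracting a known matrix does not change the conditional entropies below. Given $\mathcal F_0$, we may therefore treat these entries as zero.

Let $\mathcal F_a$ consist of $\mathcal F_0$ and the first $a$ rows of both $M_0$ and $\varphi(U)$. Put $e_a=H(U\mid\mathcal F_a)$. For a fresh Bernoulli vector $x$,

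$$g_a:=e_a-e_{a+1}=H(x^TUM_1^T\mid\mathcal F_a,x).$$

In Step 1, both $x$ and $\tilde x$ have the law of a fresh row. Subadditivity of entropy therefore gives

$$H(z^TUM_1^T\mid\mathcal F_a,z)\le2g_a.$$

The entries of $z^TU$ are bounded by $Q/2$. For $Q=Q_1$, the choice of $M_1$ ensures that $z^TUM_1^T$ determines $z^TU$. For $Q=Q_{Bs}$, it determines $z^TU_{\rm heavy}$ once $z$ and $U_{\rm light}$ are given. With the respective choices of $Q$,

$$H(z^TU_{\rm light}\mid\mathcal F_a,z)\le2g_a,\qquad H(z^TU_{\rm heavy}\mid U_{\rm light},\mathcal F_a,z)\le2g_a.$$

Expand both left sides over the columns by the chain rule. Each term can only decrease if we condition on the earlier columns themselves. Under this conditioning, the current column is still independent of $z$, so (S6) applies.

A light column has $\log\Omega=O(sh\log R)$, and a heavy column has $\log\Omega=O(h\log R)$. Summing over all columns gives

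$$e_a\le T(e_a-e_{a+1})+Cf,\qquad T=\frac{Ch\log R}{\Lambda}\Big(1+\frac s\zeta\Big).$$

*Step 3: iteration.* The last inequality says that $e_{a+1}-Cf\le(1-1/T)(e_a-Cf)$. Since $e_0\le h^2\log(2R+1)$, we obtain $e_r=O(f)$ whenever $r\ge T\log R$. For this it suffices that

$$\zeta\Lambda\ge2C\log^2R\qquad\text{and}\qquad\zeta^2\Lambda\ge2Cs\log^2R.$$

The first condition holds because $\zeta\Lambda\ge\Lambda^{1/3}$. The second holds when $C_B$ is large in terms of $C_*$, because $s^{1/3}\log^2R$ is bounded for $0<s\le1$.

Now regard $H(U\mid\varphi(U))$ as a function of $(M_0,M_1)$. Adding $H(\mathcal F_0)$ and the contribution of the exceptional matrices $M_1$, its mean is $O(f)$. Choose $C_*$ so that this mean is at most $s^4h^2/2$.

Replacing one row of $M_0$ or $M_1$ changes only one row or column of $\varphi(U)$. It therefore changes $H(U\mid\varphi(U))=H(U)-H(\varphi(U))$ by $O(h\Lambda)$. By the bounded differences inequality, $H(U\mid\varphi(U))\le s^4h^2$ except with probability $\exp(-ch/\Lambda^{34})\le1/h$. Since $\log|\varphi(\mathcal A)|\ge H(\varphi(U))$, the lemma follows. ∎

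### 5.5 Proof of Proposition 3

Suppose $G_0'$ differs from $G_0$ in $k\ge1$ node pairs, and that $\Delta=L(G_0)-L(G_0')$ satisfies $M\Delta M^T=0$. Then $2k\le\|\Delta\|_1\le4k\le2h^2$.

*Step 1: many changed pairs.* Choose an integer $B\ge2$ with

$$\frac B8\log\frac1\theta\ge3+\log(2B+2).$$

Put $j_*=\lfloor8\log_2\Lambda\rfloor$. For $0\le j\le j_*$, let

$$\mathcal K_j=\{U\in\mathbb Z^{h\times h}:\|U\|_1\le B2^{-j}h^2\}.$$

For each $j\ge1$, form a map $\varphi_j$ as in Lemma 3, with $s=2^{-j/2}$ and the least permitted $r$. Use disjoint groups of rows of $M$ for all these maps. The number of rows needed is

$$O\Big(h\Lambda^{-1/2}\sum_j2^{-j/6}+j_*h\Lambda^{-2/3}\Big)=O(h/\sqrt\Lambda).$$

This fixes $C_p$.

Let $\mathcal D_j$ be the set of $U\in\mathcal K_j$ annihilated by $\varphi_1,\dots,\varphi_j$. Put $\mathcal A_j=\mathcal D_{j-1}\cap\mathcal K_j$. This set contains $\mathcal D_j$ and is independent of $\varphi_j$.

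Choose one element of $\mathcal A_j$ for each value in $\varphi_j(\mathcal A_j)$. The translates of $\mathcal D_j$ by these elements are disjoint subsets of $\mathcal D_{j-1}$. Hence $|\varphi_j(\mathcal A_j)|\,|\mathcal D_j|\le|\mathcal D_{j-1}|$. By Lemma 3, w.h.p. for all $1\le j\le j_*$,

$$2\log|\mathcal D_j|\le\log|\mathcal D_{j-1}|+4^{-j}h^2.$$

Since $|\mathcal D_0|=|\mathcal K_0|\le(2e(B+1))^{h^2}$, iteration gives

$$\log|\mathcal D_j|\le2^{-j}h^2\big(2+\log(2B+2)\big).\tag{S7}$$

Condition on an $M$ satisfying (S7). If $\Delta\in\mathcal K_j\setminus\mathcal K_{j+1}$ with $j<j_*$, then $\Delta\in\mathcal D_j$ and $k\ge B2^{-j}h^2/8$. A fixed $\Delta$ prescribes the status in $G_0$ of its $k$ changed pairs, which has probability at most $\theta^k$. By (S7) and the choice of $B$, the total probability of these cases is at most

$$\sum_{j<j_*}\exp(-2^{-j}h^2)=o(1).$$

There remains the case $\Delta\in\mathcal K_{j_*}$, in which $k\le h^2/\Lambda^6$.

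*Step 2: few changed pairs.* Let $M_0,M_1$ now be two disjoint groups of $r=\lfloor m/2\rfloor$ rows of $M$. We show that w.h.p. $M_0\Delta M_1^T\ne0$ for every difference $\Delta$ with $1\le k\le h^2/\Lambda^6$.

Suppose the product vanishes. Let $K$ be the set of nodes that lie in more than $h/\Lambda^3$ changed pairs. Then $|K|\le2h/\Lambda^3$. Put

$$D=\Delta_{\bar K\bar K},\qquad\rho=\min(\operatorname{rank}D,\lfloor r/4\rfloor),\qquad\mathcal U_i=\operatorname{Col}(M_{i,K}).$$

For each $\rho\ge1$ there are $e^{o(\rho r)}$ pairs $(K,D)$. For $\rho<\lfloor r/4\rfloor$ this follows from (F3), since $K$ and each row or column of $D$ have $e^{o(r)}$ choices. For $\rho=\lfloor r/4\rfloor$, use the bound $e^{O(h^2/\Lambda^5)}$ on the total number of differences.

Fix $(K,D)$ and condition on the columns in $K$. Multiplying $M_1\Delta M_0^T=0$ on the right by vectors orthogonal to $\mathcal U_0$ gives

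$$M_{1,\bar K}\mathcal W\subset\mathcal U_1,\qquad\text{where }\ \mathcal W=\{DM_{0,\bar K}^Tv:\ v\perp\mathcal U_0\}.\tag{S8}$$

Choose $\dim\mathcal U_0$ coordinates that determine the vectors of $\mathcal U_0$, and condition on those rows of $M_0$. Then $\mathcal W$ is spanned by at least $3r/4$ independent random vectors of the form $Dx+\text{constant}$, with $x$ Bernoulli. By (F1), each lies in a given subspace of dimension at most $\rho/2$ with probability at most $\theta^{\rho/2}$.

If $\dim\mathcal W\le\rho/2$, all but at most $\rho/2$ of these vectors lie in the span of their predecessors. Thus

$$\mathbb P(\dim\mathcal W\le\rho/2)\le(r+1)^{\rho/2}\theta^{\rho r/4}.$$

If $\dim\mathcal W>\rho/2$, Lemma 1(a) applied to $M_{1,\bar K}$ bounds the probability of (S8) by $\theta^{\rho r/4}$. A union bound shows that w.h.p. only $D=0$ is possible.

By Lemma 1(c), w.h.p. $M_{0,K}$ and $M_{1,K}$ have full column rank for every $K$ in question. When $D=0$, multiplying $M_0\Delta M_1^T=0$ by $v\perp\mathcal U_1$ gives

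$$M_{0,K}\Delta_{K\bar K}M_{1,\bar K}^Tv=0.$$

Hence each row $z$ of $\Delta_{K\bar K}$ satisfies $M_{1,\bar K}z\in\mathcal U_1$. These rows have entries in $\{0,\pm1\}$. Lemma 1(b), with a union bound over the $e^{o(r)}$ sets $K$, shows that w.h.p. they must all vanish.

Finally, $M_{0,K}\Delta_{KK}M_{1,K}^T=0$ forces $\Delta_{KK}=0$. Thus $\Delta=0$, a contradiction. ∎

### 5.6 Proof of Theorem 2

In this subsection, implied constants may also depend on $\mu$. Put $L_0=p(NI-\mathbf 1\mathbf 1^T)=\mathbb EL$, and call a graph *typical* if $\|L-L_0\|\le N^{2/3}$. W.h.p. all degrees deviate from their mean by $O(\sqrt{N\log N})$, and the centered adjacency matrix has norm $O(\sqrt N)$. So $G$ is typical w.h.p.

*Step 1: only a few powers matter.* For a typical graph, $\gamma\le2/(pN)$. Write

$$A=A_0+V,\qquad A_0=(1-\mu)I-\gamma L_0,\qquad V=-\gamma(L-L_0).$$

Then $\|V\|=O(N^{-1/3})$ and $V\mathbf 1=0$. Hence $A_0V=VA_0=\alpha V$, where $\alpha=1-\mu-\gamma pN$. For large $N$, we have $|\alpha|\le\|A\|+\|V\|\le1-\mu/2$. For every $k\ge0$,

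$$A^k=A_0^k+\sum_{j=1}^k\binom kj\alpha^{k-j}V^j.\tag{S9}$$

The binomial theorem gives $\binom kj|\alpha|^{k-j}\le(2/\mu)^j$. Put $k_0=\lceil8\log(nN)/\log N\rceil$. Uniformly in $k$, the terms of (S9) with $j>k_0$ have total norm at most $N^{-k_0/4}\le(nN)^{-2}$.

Partition the typical graphs into classes according to $d_{\max}$ and $[L]_S,\dots,[L^{k_0}]_S$. The entries of $L^j$ are integers bounded by $N^j$. So the number $\mathcal N$ of classes satisfies

$$\log\mathcal N\le3k_0^2m^2\log N\le243\,m^2\log^2(nN)/\log N\le243\,c_p^2N^2.\tag{S10}$$

Since $L\mathbf 1=0$, the matrix $V^j$ is a linear combination of $\mathbf 1\mathbf 1^T,I,L,\dots,L^j$, with coefficients that are constant on a class. Two graphs in one class therefore satisfy

$$\|[A^k]_S-[A'^k]_S\|\le2(nN)^{-2}\qquad\text{for every }k.$$

*Step 2: graphs in one class give almost the same data.* The data are centered Gaussian. Block $(s,t)$ of their covariance $\Sigma$ is

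$$\mu^2\sum_{j=0}^{\min(s,t)}[A^{|s-t|+2j}]_S.$$

For two graphs in one class, it follows that $\|\Sigma-\Sigma'\|_F\le2N(n+1)^2(nN)^{-2}=O(1/N)$.

By (1), the map from the stacked outputs to the stacked inputs has norm at most $2/\mu$. Hence $\Sigma,\Sigma'\succeq(\mu^2/4)I$. The Gaussian relative entropy formula and Pinsker's inequality show that the two laws are at total variation distance $O(1/N)$.

*Step 3: counting.* Replace the law of the data for each typical graph by that of a fixed representative of its class. This changes the success probability of any estimator by $o(1)$. The output now depends on a typical $G$ only through its class.

Each isomorphism class of graphs has probability at most $N!\,\theta^{\binom N2}$. The success probability is therefore at most

$$o(1)+\mathcal N\,N!\,\theta^{\binom N2}.$$

By (S10), this tends to zero once $243c_p^2<\frac12\log(1/\theta)$. ∎
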